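\documentclass[10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\def\IR{{\mathbb R}}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\LARGE \bf A universal time transformation for prescribed-time control of linear systems with input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of the set of feasible initial states a closed-form controller can bring to the origin at a prescribed time $T$, under a bound on the Euclidean norm of the input. We propose a linear time-varying feedback with no tuning parameter: the minimum-energy feedback in the logistic time scale $t=T/(1+e^{-s})$. For every controllable linear time-invariant plant of order $n$, every $T$ and every initial state, its peak input is at most $\sqrt{20n\log(18n)}$ times the smallest peak of any input that meets the deadline. This factor is independent of the spectrum, the conditioning and the number of inputs. In the worst case over plants, every linear controller, and every design certified by a time-varying quadratic control Lyapunov function, loses a factor of at least $\sqrt{n/3}$. With the usual exponential time transformation, or with none, the minimum-energy feedback has a worst-case factor of at least $2n$. On the chain of $n$ integrators our factor is $O(\log n)$, the best order possible for a linear controller. For small input bounds, and with a slightly modified transformation, the guarantee extends to nonlinear control-affine systems with controllable linearization.
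\end{abstract}

\section{Introduction}

Many control tasks must be finished by a given time with an actuator of limited strength. These two requirements determine a \emph{feasible set} $\F$ of initial states, outside of which no controller can succeed. The set $\F$ can be exploited fully by solving an optimal control problem for each initial state. Prescribed-time control looks for explicit feedback laws instead, and it is natural to ask how much of $\F$ they give up.

Explicit laws are usually obtained from gains that grow near the deadline \cite{song}, or from a time transformation that stretches $[0,T)$ to $[0,\infty)$ \cite{kan}. Garg, Arabi and Panagou \cite{garg} combine the transformation $t=T(1-e^{-s/T})$ with a control Lyapunov function (CLF) of quadratic growth. They obtain a set $D_M$ of initial states from which a control-affine system meets both the deadline and the input bound. The size of $D_M$ depends on the constants of the CLF and on a tuning parameter. For linear plants, bounded linear time-varying feedback is designed in \cite{zhou}. The authors of \cite{xie} cover any bounded set of initial states, under conditions on the plant, when the deadline is long enough. Feasibility of a prescribed tube under input constraints is studied in \cite{tubes}, and limits on the gain in \cite{limits}. To our knowledge, no closed-form design has been shown to recover a fraction of $\F$ that depends on the order of the plant alone and is close to the best possible for its class.

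In this paper, we give such a design for all controllable linear time-invariant plants, with the origin as target and a Euclidean input bound. The controller is
\begin{equation}\label{intro u}
u=-t(T-t)B^\top W(t)^{-1}x,
\end{equation}
where $W(t)$ is the controllability Gramian on $[t,T]$ with weight $\tau(T-\tau)$. It uses no information on the input bound. We prove the following.
\begin{itemize}
\item The controller \eqref{intro u} satisfies both constraints on $\F/\sqrt{20n\log(18n)}$ (Theorem \ref{main}). The order of this factor is exact for \eqref{intro u} in the worst case (Theorem \ref{clocks}).
\item For some single-input plant of order $n$, no linear controller and no quadratic CLF covers $\rho\F$ with $\rho>\sqrt{3/n}$ (Theorem \ref{lower}). Thus the worst case of \eqref{intro u} is within $O(\sqrt{\log n})$ of the worst case of designs in these classes that are optimized for each plant.
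\item On the chain of $n$ integrators, \eqref{intro u} recovers a fraction of order $1/\log n$, and no linear controller achieves a better order (Theorem \ref{chain}).
\item A slightly modified weight gives the same guarantee for nonlinear systems with controllable linearization, provided that the input bound is small (Theorem \ref{nonlinear}).
\end{itemize}

In contrast to \cite{kan,garg}, our transformation stretches time at the start of the task as well as at the deadline. This is necessary. If a plant-independent transformation leaves either end unstretched, the minimum-energy feedback loses a factor of at least $2n$ in the worst case (Theorem \ref{clocks}).

Several ingredients are known. Weighted Gramians are classical in feedback design \cite{korobov,komornik}. The factor $\sqrt n$ is that of the Kadec--Snobar theorem on projections \cite{kadec}, and a square-root loss is also known for affine policies in robust optimization \cite{bertsimas}. If the weight may be optimized for the plant, Lewis's change of density \cite{lewis} gives the factor $\sqrt n$; we record this consequence for comparison. Lemma \ref{local} is a vector form of a Nikolskii-type inequality for exponential sums \cite{borwein,erdelyi}. A density that behaves like $1/\min(t,T-t)$ appears in universal sampling of signals with real frequencies \cite{avron}. Theorem \ref{chain} uses classical arguments for polynomial projections, cf. \cite{luther}. The main new ingredient is the identity in Lemma \ref{sum rule}. It shows that distant time scales interact weakly whatever the plant, and this makes the result uniform over arbitrarily stiff, unstable and non-normal plants.

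Section \ref{sec prelim} fixes notation. Section \ref{sec design} presents the controller and its guarantees, and Section \ref{sec opt} proves the lower bounds. Section \ref{sec ex} works out an example, and Section \ref{sec concl} concludes.

\section{Mathematical Preliminaries}\label{sec prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\infty$ for the essential supremum of $\|v(t)\|$. Logarithms are natural. The letters $c$ and $C$ denote positive constants, which are absolute except in Appendix \ref{app nonlinear}.

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x(0)=x_0,
\end{equation}
with $x\in\IR^n$, $u\in\IR^m$, a deadline $T>0$ and an input bound $u_M>0$.

\begin{Assumption}\label{ctrb}
The pair $(A,B)$ is controllable.
\end{Assumption}

This assumption is in force throughout. Let $b(t)=e^{-At}B$. An input $v$ steers $x_0$ to the origin at time $T$ if and only if
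\begin{equation}\label{moment}
x_0=-\int_0^T b(t)v(t)\dd t.
\end{equation}
Let $u^*(x_0)$ be the minimum of $\|v\|_\infty$ over such inputs. The function $u^*$ is a norm on $\IR^n$, and the feasible set is
\[
\F=\{x_0\;|\;u^*(x_0)\le u_M\}.
\]

\begin{Definition}
A \emph{linear controller} is a linear map that assigns to each $x_0$ a bounded input $u$ steering $x_0$ to the origin at time $T$. Its \emph{peak ratio} is
\[
\Lambda=\sup_{x_0\ne0}\|u\|_\infty/u^*(x_0).
\]
\end{Definition}

This covers static, dynamic and delayed linear feedback with zero initial controller state. For a linear controller, let $D_M=\{x_0\;|\;\|u\|_\infty\le u_M\}$. Then $D_M\subseteq\F$, and $\rho\F\subseteq D_M$ if and only if $\rho\le1/\Lambda$.

A \emph{weight} is a continuous function $w:[0,T]\to[0,\infty)$ that is positive on $(0,T)$. It defines a stretched time $s$ by $\mathrm ds=\mathrm dt/w(t)$. The transformation of \cite{garg} has $w(t)=1-t/T$. The \emph{logistic transformation} $t=T/(1+e^{-s})$, $s\in\IR$, has, up to a constant factor, the weight
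\begin{equation}\label{logistic}
w(t)=t(T-t).
\end{equation}

Replacing $(A,B)$ by $(TA,TB)$ rescales the deadline to $1$ and changes no peak ratio. We therefore take $T=1$ in all proofs.

The lower bounds use a classical property of lacunary sums, cf. \cite{zygmund}.

\begin{Lemma}\label{lacunary}
Let
\[
q(\phi)=\alpha_0+\sqrt2\sum_{j=1}^k(\alpha_j\cos4^j\phi+\beta_j\sin4^j\phi),
\]
and let $\sigma^2$ be the sum of the squares of all $\alpha_j$ and $\beta_j$. Then the mean of $|q|$ over $[0,2\pi]$ is at least $\sigma/\sqrt3$.
\end{Lemma}
\begin{proof}
There is no nontrivial integer relation $\sum m_j4^j=0$ with $\sum|m_j|\le4$. Hence the first four moments of $q$ are those of a sum with independent uniform phases. The mean of $q^2$ is thus $\sigma^2$, and the mean of $q^4$ is at most $3\sigma^4$. H\"older's inequality $\|q\|_{L^2}^3\le\|q\|_{L^1}\|q\|_{L^4}^2$ gives the claim.
\end{proof}

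\section{Prescribed-time Control Design}\label{sec design}

\begin{Problem}\label{P1}
Find a closed-form feedback and a number $\rho>0$, as large as possible and depending only on $n$, such that for all $x_0\in\rho\F$ the closed-loop system satisfies
\begin{itemize}
\item $x(t)=0$ for all $t\ge T$;
\item $\|u(t)\|\le u_M$ for all $t\ge0$.
\end{itemize}
\end{Problem}

Given a weight $w$, define
\begin{equation}\label{gram}
W(t)=\int_t^T w(\tau)e^{A(t-\tau)}BB^\top e^{A^\top(t-\tau)}\dd\tau,
\end{equation}
which is positive definite for $t<T$. We use the feedback
\begin{equation}\label{fb}
u=\begin{cases}-w(t)B^\top W(t)^{-1}x,&0\le t<T,\\ 0,&t\ge T.\end{cases}
\end{equation}
This is the feedback that minimizes the energy $\int\|u\|^2\dd s$ in the stretched time, and $x^\top W(t)^{-1}x$ is the associated time-varying CLF. Multiplying $w$ by a constant does not change \eqref{fb}. Define the $m\times m$ kernel
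\begin{equation}\label{kernel}
K(t,\tau)=b(t)^\top W(0)^{-1}b(\tau).
\end{equation}

\begin{Lemma}\label{closed loop}
The feedback \eqref{fb} is a linear controller. If $v$ is any input that steers $x_0$ to the origin at time $T$, the closed-loop input on $[0,T)$ is
\begin{align}
u(t)&=-w(t)b(t)^\top W(0)^{-1}x_0\nonumber\\
&=w(t)\int_0^TK(t,\tau)v(\tau)\dd\tau.\label{proj}
\end{align}
\end{Lemma}
\begin{proof}
Differentiating \eqref{gram} gives
\begin{equation}\label{lyap}
\dot W=AW+WA^\top-wBB^\top.
\end{equation}
Hence $x(t)=W(t)e^{-A^\top t}W(0)^{-1}x_0$ solves the closed-loop equation. It tends to $0$ as $t\to T$, since $W(T)=0$. Substitution in \eqref{fb} gives the first formula, and \eqref{moment} gives the second.
\end{proof}

We denote the peak ratio of \eqref{fb} by $\Lambda_w$. When $m=1$, the choice $v=\sign K(t,\cdot)$ in \eqref{proj} shows that
\begin{equation}\label{lebesgue}
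\Lambda_w=\max_{0\le t\le T}w(t)\int_0^T|K(t,\tau)|\dd\tau.
\end{equation}

The next two lemmas concern the logistic weight with $T=1$. Thus
\[
w(t)=t(1-t),\qquad s(t)=\log\frac t{1-t}.
\]
The first is a local estimate. For $t\in(0,1)$, let
\[
I_t=[t-w(t)/2,\;t+w(t)/2].
\]
Since $|w'|\le1$, we have $w(r)\ge w(t)-|r-t|$. Together with $s'=1/w$, this gives
\begin{equation}\label{window}
w(r)\ge\tfrac12w(t),\quad |s(r)-s(t)|\le\log2,\quad r\in I_t.
\end{equation}

\begin{Lemma}\label{local}
For all $\xi\in\IR^n$ and $t\in(0,1)$,
\begin{equation}\label{nik}
w(t)^2\|b(t)^\top\xi\|^2\le4n\int_{I_t}w(r)\|b(r)^\top\xi\|^2\dd r.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\delta=w(t)/2$ and $G=\int_0^\delta bb^\top\dd r$. The integral of $\tr(b^\top G^{-1}b)$ over $[0,\delta]$ is $n$, so this trace is at most $n/\delta$ at some $r_0\in[0,\delta]$. Therefore
\[
\|b(r_0)^\top\eta\|^2\le(n/\delta)\,\eta^\top G\eta\quad\text{for all }\eta\in\IR^n.
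\]
Take $\eta=e^{-A^\top(t-r_0)}\xi$, so that $b(r)^\top\eta=b(r+t-r_0)^\top\xi$. The shifted interval lies in $I_t$, and we obtain
\[
\|b(t)^\top\xi\|^2\le\frac n\delta\int_{I_t}\|b(r)^\top\xi\|^2\dd r.
\]
The first inequality in \eqref{window} now gives \eqref{nik}.
\end{proof}

Lemma \ref{local} bounds the kernel in mean square over the stretched time. This does not yet bound \eqref{proj}, because the stretched time is infinite and a stiff plant is active on many time scales. The following identity supplies the missing decay. Define a measure on $(0,1)^2$ by
\[
\mathrm d\mu(t,\tau)=\|K(t,\tau)\|_F^2\,w(t)w(\tau)\dd t\dd\tau.
\]

\begin{Lemma}\label{sum rule}
For every controllable pair $(A,B)$,
\begin{equation}\label{identity}
\iint\Big(\frac\tau t+\frac{1-\tau}{1-t}\Big)\dd\mu=3n.
\end{equation}
Consequently,
\begin{equation}\label{decay}
\iint e^{|s(t)-s(\tau)|/2}\dd\mu\le3n.
\end{equation}
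\end{Lemma}
\begin{proof}
The kernel $K$ is unchanged by a linear change of state coordinates, so we may assume $W(0)=I$. For a polynomial $q$, let $M[q]=\int_0^1q\,bb^\top\dd t$. Then $M[w]=I$ and
\begin{equation}\label{trace}
\tr(M[q_1]M[q_2])=\iint q_1(t)q_2(\tau)\|K(t,\tau)\|_F^2\dd t\dd\tau.
\end{equation}
In particular, $\mu$ has total mass $n$.

If $q(0)=q(1)=0$, integration by parts with $\dot b=-Ab$ gives
\[
M[q']=AM[q]+M[q]A^\top.
\]
For $q=w$, this reads $M[w']=A+A^\top$. For $q=tw$, taking traces then gives
\[
n+\tr(M[tw']M[w])=\tr(M[w']M[tw]).
\]
The matrix $A$ has dropped out. By \eqref{trace}, the last equation says that
\[
\iint(\tau-t)\frac{w'(t)}{w(t)}\dd\mu=n.
\]
Since $w'/w=1/t-1/(1-t)$, the integrand equals $\tau/t+(1-\tau)/(1-t)-2$. This proves \eqref{identity}.

The measure $\mu$ is symmetric in $t$ and $\tau$. Adding \eqref{identity} to its mirror image gives
\[
\iint\Big(\frac\tau t+\frac{1-t}{1-\tau}\Big)+\Big(\frac t\tau+\frac{1-\tau}{1-t}\Big)\dd\mu=6n.
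\]
By the inequality of arithmetic and geometric means, the two brackets are at least $2e^{(s(\tau)-s(t))/2}$ and $2e^{(s(t)-s(\tau))/2}$, respectively. This proves \eqref{decay}.
\end{proof}

Our main result follows. Let
\[
\kappa_n=\sqrt{20\,n\log(18n)}.
\]

\begin{Theorem}\label{main}
Let $(A,B)$ be controllable, $T>0$ and $w(t)=t(T-t)$. Under the feedback \eqref{fb}, every trajectory of \eqref{sys} satisfies $x(t)=0$ for $t\ge T$. The input is continuous on $[0,\infty)$, and
\[
\|u(t)\|\le\kappa_n\,u^*(x_0)\qquad\text{for all }t\ge0.
\]
Hence, for every $u_M>0$, the same feedback solves Problem \ref{P1} with $\rho=1/\kappa_n$.
\end{Theorem}
\begin{proof}
Convergence and continuity follow from Lemma \ref{closed loop} and $w(T)=0$. Also $u(0)=0$. Assume $T=1$ and $W(0)=I$. Fix $t\in(0,1)$ and a unit vector $\nu\in\IR^m$, and set
\[
k(\tau)=w(t)\|K(t,\tau)^\top\nu\|.
\]
By \eqref{proj}, $\nu^\top u(t)\le u^*(x_0)\int_0^1k\dd\tau$. It suffices to show that this integral is at most $\kappa_n$.

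Since $W(0)=I$, the right side of \eqref{nik} is at most $4n\|\xi\|^2$. Thus $w(t)^2\|b(t)\|^2\le4n$, and
\begin{equation}\label{est1}
\int_0^1k^2w\dd\tau=w(t)^2\|b(t)\nu\|^2\le4n.
\end{equation}
Next, apply \eqref{nik} to each column of $b(\tau)$ and add the results:
\[
k(\tau)^2\le4n\int_{I_t}w(r)\|K(r,\tau)\|_F^2\dd r.
\]
Let $E(\tau)=e^{|s(\tau)-s(t)|/2}$. By \eqref{window}, $E(\tau)\le\sqrt2\,e^{|s(\tau)-s(r)|/2}$ for $r\in I_t$. Hence \eqref{decay} gives
\begin{equation}\label{est2}
\int_0^1k^2Ew\dd\tau\le4n\cdot\sqrt2\cdot3n\le17n^2.
\end{equation}
Finally, apply the Cauchy--Schwarz inequality with the weight $w\,(1+E/(17n))$. Using \eqref{est1}, \eqref{est2} and the substitution $\sigma=s(\tau)-s(t)$, we obtain
\begin{align*}
\Big(\int_0^1k\dd\tau\Big)^2&\le(4n+n)\int_{-\infty}^\infty\frac{\mathrm d\sigma}{1+e^{|\sigma|/2}/(17n)}\\
&=20n\log(1+17n)\le\kappa_n^2.
\end{align*}
\end{proof}

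\begin{Remark}
If the target is an $A$-invariant subspace $S$, Theorem \ref{main} applies to the quotient system on $\IR^n/S$, with $n$ replaced by the codimension of $S$.
\end{Remark}

\begin{Remark}
As in other linear prescribed-time designs, the gain in \eqref{fb} is unbounded as $t\to T$, although the input tends to zero. We make no claim about measurement noise.
\end{Remark}

On the normal form used in most prescribed-time designs, the same formula does much better.

\begin{Theorem}\label{chain}
Consider the chain $\dot x_1=x_2,\dots,\dot x_n=u$ with $n\ge2$. The logistic weight gives $\Lambda_w\le C\log n$. Every linear controller for this plant has $\Lambda\ge\frac2{\pi^2}\log n-\frac12$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{app chain}.
\end{proof}

We now turn to the control-affine system
\begin{equation}\label{nl}
\dot x=f(x)+g(x)u,
\end{equation}
where $f$ is $C^2$ and $g$ is $C^1$ on $\IR^n$, and $f(0)=0$. Let $\F_{\rm nl}(u_M)$ be the set of states that \eqref{nl} can steer to the origin at time $T$ with $\|u\|_\infty\le u_M$.

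\begin{Theorem}\label{nonlinear}
Suppose that $(A,B)=(Df(0),g(0))$ is controllable. Fix $T>0$ and $L>\kappa_n$. There exist $\epsilon,\bar u>0$ such that the feedback \eqref{fb} with the weight
\[
w_\epsilon(t)=t(T-t)\Big(\frac{T-t}{T-t+\epsilon}\Big)^{2n}
\]
has the following property. For every $u_M\le\bar u$ and every $x_0\in L^{-1}\F_{\rm nl}(u_M)$, the closed-loop trajectory of \eqref{nl} satisfies $x(t)=0$ for $t\ge T$ and $\|u\|_\infty\le u_M$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{app nonlinear}.
\end{proof}

\section{Limits of the Design}\label{sec opt}

We compare \eqref{fb} with all linear controllers, and with all designs certified by a quadratic CLF. In the second class the feedback is arbitrary. It may come from Sontag's formula, a saturation or a quadratic program.

\begin{Definition}\label{qclf}
A \emph{quadratic prescribed-time CLF} is a function $V(t,x)=x^\top Q(t)^{-1}x$ such that $Q$ is $C^1$ and positive definite on $[0,T)$, $Q(t)\to0$ as $t\to T$, and
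\[
\min_{\|u\|\le u_M}\Big\{\frac{\partial V}{\partial t}+\frac{\partial V}{\partial x}(Ax+Bu)\Big\}\le0\quad\text{whenever }V=1.
\]
It \emph{certifies} the set $\{x\;|\;V(0,x)\le1\}$.
\end{Definition}

\begin{Theorem}\label{lower}
For every $n$ and $T$ there is a controllable single-input plant of order $n$ for which:
\begin{itemize}
\item[(a)] every linear controller has $\Lambda\ge\sqrt{n/3}$;
\item[(b)] no quadratic prescribed-time CLF certifies a set containing $\rho\F$ with $\rho>\sqrt{3/n}$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $b(t)$ have the entries $\sqrt2\cos(2\pi4^jt)$ and $\sqrt2\sin(2\pi4^jt)$ for $1\le j\le n/2$, and also the entry $1$ if $n$ is odd. Then $b(t)=e^{-At}B$ with $A$ skew-symmetric, the pair is controllable, and $\|b(t)\|=\sqrt n$. The support function of $\F$ is $u_M\int_0^1|\xi^\top b|\dd t$. By Lemma \ref{lacunary}, $\F$ contains the ball of radius $u_M/\sqrt3$.

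(a) A linear controller has the form $u(t)=\psi(t)^\top x_0$, where $\int_0^1b\psi^\top\dd t=-I$ by \eqref{moment}. Taking traces gives $n\le\sqrt n\,\|\psi\|_\infty$. Since $u^*(x_0)\le\sqrt3\|x_0\|$, we obtain $\Lambda\ge\|\psi\|_\infty/\sqrt3\ge\sqrt{n/3}$.

(b) Let $N=AQ+QA^\top-\dot Q$. With $\xi=Q^{-1}x$ and homogeneity, Definition \ref{qclf} gives
\begin{equation}\label{dual clf}
\xi^\top N\xi\le2u_M|B^\top\xi|\,\|Q^{1/2}\xi\|\quad\text{for all }\xi\in\IR^n.
\end{equation}
Choose an orthonormal basis $e_1,\dots,e_n$ with $e_1$ parallel to $Q^{-1/4}B$, and put $\xi_i=Q^{-1/4}e_i$. Then $B^\top\xi_i=0$ for $i\ge2$, while $|B^\top\xi_1|\,\|Q^{1/2}\xi_1\|=\|B\|=\sqrt n$. Summing \eqref{dual clf} over the $\xi_i$ yields $\tr(Q^{-1/2}N)\le2u_M\sqrt n$.

Since $A$ is skew-symmetric, $\tr(AQ^{1/2})=0$. Therefore
\[
-\frac{\mathrm d}{\mathrm dt}\tr Q^{1/2}=\frac12\tr(Q^{-1/2}N)\le u_M\sqrt n.
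\]
Integration over $[0,1)$ gives $\tr Q(0)^{1/2}\le u_M\sqrt n$. The shortest semi-axis of the certified ellipsoid is thus at most $u_M/\sqrt n$. If the ellipsoid contains $\rho\F$, then $\rho/\sqrt3\le1/\sqrt n$.
\end{proof}

The last theorem describes the effect of the time transformation on the feedback \eqref{fb}.

\begin{Theorem}\label{clocks}
Let $T>0$.
\begin{itemize}
\item[(a)] Let $w$ be a fixed weight with $w(0)>0$ or $w(T)>0$. The supremum of $\Lambda_w$ over controllable single-input plants of order $n$ is at least $2n$.
\item[(b)] Let $w$ be the logistic weight. For all large $n$, some controllable single-input plant of order at most $n$ has $\Lambda_w\ge c\sqrt{n\log n}$.
\item[(c)] Every controllable plant of order $n$ admits a weight, depending on the plant, with $\Lambda_w\le\sqrt n$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Replacing $A$ by $-A$ and $w(t)$ by $w(1-t)$ reflects the kernel and preserves \eqref{lebesgue}. We may therefore assume $w(0)=1$. We use widely separated poles, as in the comparison of peak and energy gains in \cite{boyd}.

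For a large number $R$, let $a_j=R^{2j}$ and $b_j(t)=e^{-a_jt}$, $1\le j\le n$. Let $v=(-1)^j$ on $(R^{-2j-1},R^{-2j+1}]$ for these $j$, and $v=0$ elsewhere. The closed-loop input from the state \eqref{moment} has the form $u=w\sum_ky_kb_k$, and
\[
\sum_{k=1}^ny_k\,a_j\int_0^1wb_jb_k\dd t=a_j\int_0^1b_jv\dd t.
\]
As $R\to\infty$, the right side tends to $(-1)^j$. The coefficient of $y_k$ tends to $1$, $1/2$ or $0$ according as $k<j$, $k=j$ or $k>j$. The limiting matrix is invertible, so the $y_k$ converge.

The limits $S_j$ of $y_1+\dots+y_j$ satisfy $S_{j-1}+S_j=2(-1)^j$ with $S_0=0$. Hence $S_j=2j(-1)^j$. Thus $|u(0)|\to2n$, whereas $\|v\|_\infty=1$.

(b) The construction is given in Appendix \ref{app sharp}.

(c) This is Lewis's argument \cite{lewis}. Minimize
\[
\int_0^1\sqrt{\tr(b^\top Pb)}\dd t-\tfrac12\log\det P
\]
over positive definite $P$. By controllability the integral is bounded below by a positive multiple of $\|P\|^{1/2}$, so a minimizer exists. Put $w=\tr(b^\top Pb)^{-1/2}$. The first-order condition is $W(0)=P^{-1}$, and therefore $\int_0^1w^{-1}\dd t=\tr(PW(0))=n$.

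By \eqref{proj}, $\|u(t)\|^2\le x_0^\top Px_0$. By \eqref{moment} and the Cauchy--Schwarz inequality,
\[
x_0^\top Px_0\le\int_0^1\|v\|^2w^{-1}\dd t\le n\|v\|_\infty^2
\]
for every input $v$ that steers $x_0$ to the origin.
\end{proof}

\begin{Remark}
Part (a) applies to the classical minimum-energy feedback, where $w=1$. It also applies to the weight $1-t/T$, and more generally to transformations $t=\theta(s)$ normalized by $\theta'(0)=1$ as in \cite{garg}. Parts (b) and (c) show that optimizing the transformation for each plant improves the worst case of the logistic one by exactly the order $\sqrt{\log n}$, in view of Theorems \ref{main} and \ref{lower}. These are worst-case statements. We do not claim that \eqref{intro u} is close to the best linear controller for each individual plant.
\end{Remark}

\section{Numerical Example}\label{sec ex}

Consider the double integrator $\dot x_1=x_2$, $\dot x_2=u$, and write $r=T-t$. Evaluating \eqref{gram} with the logistic weight gives
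\[
u=-\frac{12t}{10t^2+8tr+r^2}\Big(\frac{5(2t+r)}{r^2}x_1+\frac{5t+3r}{r}x_2\Big).
\]
In the variable $y=2t/T-1$, the weight is proportional to $1-y^2$ and the kernel is $\frac34+\frac{15}4yz$. The function maximized in \eqref{lebesgue} equals $\frac32(1-y^2)$ for $|y|\le\frac15$, and
\[
(1-y^2)\Big(\frac{15|y|}4+\frac3{20|y|}\Big)\qquad\text{for }|y|\ge\tfrac15.
\]
Its maximum is $\Lambda_w\approx1.633$, attained at $|y|\approx0.52$. Hence $0.61\,\F\subseteq D_M$ for all $T$ and $u_M$. The general constant $\kappa_n$ is thus pessimistic for this plant.

With the exponential transformation, the weight is proportional to $1-y$ and the kernel is $\frac12+\frac14(3y+1)(3z+1)$. At $y=-1$, formula \eqref{lebesgue} gives $\Lambda_w\ge3$. That choice recovers at most $\F/3$.

\section{Conclusions}\label{sec concl}

A single time transformation yields a parameter-free feedback whose peak input is within a factor $O(\sqrt{n\log n})$ of the optimum, for every controllable linear time-invariant plant and every deadline. In the worst case, linear controllers and quadratic CLFs must lose a factor of order $\sqrt n$. Two questions remain open. The first is whether another plant-independent transformation removes the logarithm. The second is how much of the feasible set can be recovered by linear feedback that is driven into saturation and analyzed without a quadratic CLF. Theorem \ref{lower} does not cover such designs.

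\appendices

\section{Proof of Theorem \ref{chain}}\label{app chain}

The entries of $b$ span the polynomials of degree less than $n$. We use the variable $y=2t-1\in[-1,1]$.

\emph{Upper bound.} We may take $w(y)=1-y^2$. Then $K$ is the reproducing kernel of these polynomials in $L^2(w)$. The orthogonal polynomials for $w$ are the derivatives $P_k'$ of the Legendre polynomials, with squared norms $2k(k+1)/(2k+1)$. The Christoffel--Darboux formula and the identity $P_{n+1}'=yP_n'+(n+1)P_n$ give
\begin{align*}
K(y,z)={}&\frac{P_n'(y)P_n'(z)}{2(n+1)}\\
&+\frac{P_n(y)P_n'(z)-P_n'(y)P_n(z)}{2(y-z)}.
\end{align*}
By \cite[Theorem 7.32.2]{szego},
\[
|P_n|\le Cn^{-1/2}w^{-1/4},\qquad |P_n'|\le Cn^{1/2}w^{-3/4}
\]
on $(-1,1)$. With $\lambda=w(y)/w(z)$, it follows that
\begin{equation}\label{cd}
w(y)|K(y,z)|\le Cw(z)^{-3/4}+C\,\frac{\lambda^{3/4}+\lambda^{1/4}}{|y-z|}.
\end{equation}
The first term has a bounded integral in $z$. By symmetry, assume $0\le y<1$. We split the integral into three regions.

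If $|y-z|\le w(y)/4$, then $2/3\le\lambda\le2$. Lemma \ref{local} gives $K(z,z)\le Cn/w(z)^2$ at every point. Since $K(y,z)^2\le K(y,y)K(z,z)$, we have $w(y)|K(y,z)|\le Cn/w(y)$ in this region. Use this bound for $|y-z|\le w(y)/(4n)$, and \eqref{cd} on the rest. The contribution is at most $C\log n$.

If $|y-z|>w(y)/4$ and $z\ge0$, put $d=1-y$ and $\eta=1-z$. Then $\lambda\le2d/\eta$ and $|y-z|\ge(d+\eta)/9$. For $a\in\{1/4,3/4\}$, the integral
\[
\int_0^\infty\Big(\frac d\eta\Big)^a\frac{\mathrm d\eta}{d+\eta}
\]
is finite and independent of $d$. The contribution is bounded.

If $|y-z|>w(y)/4$ and $z<0$, then $|y-z|\ge\max\{y,w(y)/4\}\ge1/5$ and $\lambda\le1/w(z)$. The contribution is again bounded. By \eqref{lebesgue}, $\Lambda_w\le C\log n$.

\emph{Lower bound.} Put $y=\cos\phi$. The functions $q(\cos\phi)\sin\phi$ with $\deg q<n$ span the same space as $\sin\phi,\dots,\sin n\phi$. Hence the numbers
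\[
v_k=\frac2\pi\int_0^\pi v\sin k\phi\dd\phi,\qquad1\le k\le n,
\]
are linear coordinates of the state \eqref{moment}. A linear controller therefore has the form $u=\sum_{k=1}^nv_k\psi_k$, where the $k$-th sine coefficient of $\psi_k$ is $1$.

Let $D(\phi)=1+2\sum_{k=1}^n\cos k\phi$, and let $h=\sign D$ have the Fourier series $\sum_{k\ge0}h_k\cos k\phi$. Then $h_0+\dots+h_n$ is the mean of $|D|$. This is the Lebesgue constant, which is at least $(4/\pi^2)\log n$ \cite{zygmund}.

For each $a$, the input $\frac12(h(\phi-a)-h(\phi+a))$ is bounded by $1$ and has sine coefficients $h_k\sin ka$. Thus, for almost every $\phi$,
\[
\sum_{k=1}^nh_k\sin(ka)\,\psi_k(\phi)\le\Lambda
\]
for all rational $a$, and by continuity for all $a$. Take $a=\phi$ and average over $[0,\pi]$. Since $h_0\le1$,
\[
\Lambda\ge\frac12\sum_{k=1}^nh_k\ge\frac2{\pi^2}\log n-\frac12.
\]

\section{Proof of Theorem \ref{nonlinear}}\label{app nonlinear}

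Here constants may depend on the system, $L$ and $\epsilon$, but not on $u_M$. The norm $u^*$ and the peak ratios refer to the linearization. Write \eqref{nl} as $\dot x=Ax+Bu+R$, where
\begin{equation}\label{rem}
\|R\|\le C(\|x\|^2+\|x\|\|u\|)
\end{equation}
on any fixed bounded set of states.

As $\epsilon\to0$, the weights $w_\epsilon$ converge uniformly to the logistic weight. By the first formula in \eqref{proj}, the peak ratios converge as well. By Theorem \ref{main}, we can fix $\epsilon$ such that $\Lambda_{w_\epsilon}<L$.

Let $\bar x\in\F_{\rm nl}(u_M)$, with steering input $v$. For small $u_M$, Gronwall's inequality, applied backward from $x(1)=0$, gives $\|x(t)\|\le Cu_M$. Hence $\bar x=-\int_0^1bv\dd t+O(u_M^2)$. It follows that $x_0=\bar x/L$ satisfies
\begin{equation}\label{feas}
u^*(x_0)\le u_M/L+Cu_M^2.
\end{equation}

Now let $r=1-t$, and let $W$ be the Gramian for $w_\epsilon$. We claim that
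\begin{equation}\label{W bounds}
w_\epsilon\le Cr^{2n+1},\quad\|W\|\le Cr^{2n+2},\quad\|W^{-1}\|\le Cr^{-4n}.
\end{equation}
The first two bounds are immediate. For the third, note that $w_\epsilon\ge cr^{2n+1}$ on $[t+r/4,t+r/2]$. The unweighted Gramian over an interval of length $\ell\le1$ is at least $c\ell^{2n-1}I$. Indeed, by the Kalman rank condition, the first $n$ Taylor coefficients of $b(\tau)^\top\xi$ have norm at least $c\|\xi\|$. The Taylor polynomial thus has squared $L^2(0,\ell)$ norm at least $c\ell^{2n-1}\|\xi\|^2$, and the remainder at most $C\ell^{2n+1}\|\xi\|^2$. This proves the Gramian bound for small $\ell$, and monotonicity extends it to $\ell\le1$. Taking $\ell=r/4$ proves \eqref{W bounds}.

Along the closed-loop trajectory of \eqref{nl}, put $p=W^{-1}x$. Then $x=Wp$ and $u=-w_\epsilon B^\top p$, and \eqref{lyap} gives
\[
\dot p=-A^\top p+W^{-1}R.
\]
By \eqref{rem} and \eqref{W bounds}, $\|W^{-1}R\|\le C\|p\|^2$ as long as $\|p\|\le1$. For small $x_0$, the solution therefore exists on $[0,1)$, and
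\[
p(t)=e^{-A^\top t}W(0)^{-1}x_0+O(\|x_0\|^2)
\]
uniformly in $t$. Hence $x=Wp\to0$ as $t\to1$, and the state then remains at the origin. Finally, by \eqref{feas},
\[
\|u\|_\infty\le\Lambda_{w_\epsilon}u^*(x_0)+C\|x_0\|^2\le\frac{\Lambda_{w_\epsilon}}Lu_M+Cu_M^2,
\]
which is at most $u_M$ when $u_M$ is small.

\section{Proof of Theorem \ref{clocks}(b)}\label{app sharp}

Let $X$ be a finite-dimensional space of real analytic functions that is closed under differentiation. A basis of $X$, arranged in a column $b$, satisfies $\dot b=-Ab$ for some $A$. The pair $(A,b(0))$ is controllable by linear independence. The kernel \eqref{kernel} is the reproducing kernel of $X$ in $L^2(w)$, with $w=t(1-t)$. By \eqref{lebesgue}, it suffices to find such a space with $\dim X\le n$ and
\[
\int_0^1|K(\tfrac12,\tau)|\dd\tau\ge c\sqrt{n\log n}.
\]

\emph{Step 1: one time scale.} Let $N\ge2$ be an integer and $\delta=1/N$. Let $X_N$ consist of the functions $\delta^tq(t)$, where $q$ is a trigonometric polynomial of period $1/2$ and degree at most $N$. Its dimension is $2N+1$. We claim that its kernel satisfies
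\begin{equation}\label{echo}
K_N(\tfrac12,\tau)\ge cN^{3/2}\qquad\text{for }0\le\tau\le\gamma/N,
\end{equation}
where $\gamma\in(0,1]$ is an absolute constant.

The squared norm of $\delta^tq$ in $L^2(w)$ is $\int_0^{1/2}q^2\omega\dd t$, with
\[
\omega(t)=\delta^{2t}\big(w(t)+\delta\,w(t+\tfrac12)\big).
\]
Let $d(t)=\min\{t,\frac12-t\}$. Then
\begin{equation}\label{omega}
\delta/8\le\omega(t)\le\delta+2d(t),\qquad0\le t\le\tfrac12.
\end{equation}
For the lower bound, the bracket in $\omega$ is at least $(t+\delta)/4$. The log-concave function $\delta^{2t}(t+\delta)$ is at least $\delta/2$ at both endpoints, hence throughout. The upper bound is clear for $t\le1/4$. For $t\ge1/4$, it follows from $\omega\le\delta^{2t}\le1-2t+\delta$, which holds by convexity.

Let $H$ be the trigonometric polynomial that represents evaluation at $0$ in $L^2(\omega)$. Put
\[
h=H(0)=\int_0^{1/2}H^2\omega\dd t=\max_{q\ne0}\frac{q(0)^2}{\int_0^{1/2}q^2\omega\dd t}.
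\]
The Fej\'er kernel $q=(\sin(2\pi Nt)/(N\sin2\pi t))^2$ satisfies $q(0)=1$ and $q\le\min\{1,\delta^2/d^2\}$. With \eqref{omega}, it gives $h\ge cN^2$. The Cauchy--Schwarz inequality for Fourier coefficients and \eqref{omega} give
\[
\|H\|_\infty^2\le2(2N+1)\int_0^{1/2}H^2\dd t\le CN^2h\le Ch^2.
\]
By Bernstein's inequality, $\|H'\|_\infty\le CNh$. Thus $H\ge h/2$ on $[0,\gamma/N]$ for a suitable $\gamma$. Since $q(1/2)=q(0)$ for every $q$,
\[
K_N(\tfrac12,\tau)=\delta^{1/2}\delta^\tau H(\tau).
\]
As $\delta^\tau\ge1/2$ on $[0,1/N]$, this proves \eqref{echo}.

\emph{Step 2: many time scales.} Let $J=\lfloor\frac12\log_2n\rfloor$ and $m_j=\lfloor n/(6J2^j)\rfloor$ for $1\le j\le J$. For large $n$, we have $m_j\ge n/(12J2^j)$. Form a list $Y_1,Y_2,\dots$ containing $m_j$ copies of $X_{2^j}$ for each $j$. Let $K^{(i)}$ be the kernel of $Y_i$, and let $\{e_{ik}\}_k$ be an orthonormal basis of $Y_i$.

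For $\Omega>0$, put $\phi(t)=\Omega(t-\frac12)$, and let $X$ be the span of all the functions
\[
\sqrt2\,e_{ik}\cos4^i\phi,\qquad\sqrt2\,e_{ik}\sin4^i\phi.
\]
This space is closed under differentiation, and
\[
\dim X\le\sum_{j=1}^J2m_j(2^{j+1}+1)\le n.
\]
As $\Omega\to\infty$, these functions remain uniformly bounded. Their Gram matrix tends to the identity by the Riemann--Lebesgue lemma. Hence, uniformly in $\tau$,
\[
K(\tfrac12,\tau)=2\sum_iK^{(i)}(\tfrac12,\tau)\cos4^i\phi(\tau)+o(1).
\]
Averaging over the fast phase $\phi$ and using Lemma \ref{lacunary}, we obtain
\begin{align*}
&\lim_{\Omega\to\infty}\int_0^1|K(\tfrac12,\tau)|\dd\tau\\
&\qquad\ge c\int_0^1\Big(\sum_{j=1}^Jm_jK_{2^j}(\tfrac12,\tau)^2\Big)^{1/2}\dd\tau.
\end{align*}
On each of the disjoint intervals $(\gamma2^{-j-1},\gamma2^{-j}]$, keep only the $j$-th term and apply \eqref{echo}. The right side is then at least
\[
c\sum_{j=1}^J\sqrt{m_j2^j}\ge c\sqrt{nJ}\ge c\sqrt{n\log n}.
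\]
Any sufficiently large $\Omega$ gives the required plant.

\end{document}
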